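\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,amsbsy}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\rx}{{\sf Rx}}
\newcommand{\tr}{{\sf T}}
\newcommand{\ravg}{r_{\rm avg}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\supp}{{\sf supp}}
\newcommand{\minrank}{{\rm minrk}_q}
\newcommand{\bts}{\beta^{\rm ts}_G}

\title{Locality in Index Coding for Min-Rank $N-1$:\\ Limits on the Gain over Scalar Time Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\boldmath
In a \emph{locally decodable} index code, every receiver recovers its message from its side information and a fixed part of the codeword. The \emph{locality} is the largest number of symbols that a receiver reads per message symbol.
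For problems with $N$ receivers and min-rank $N-1$, Natarajan, Dau, Krishnan and Lalitha found the best locality of scalar linear codes. For directed cycles they showed that time sharing of scalar codes is optimal among linear codes.
We bound how far any zero-error code, linear or not and of any message length, can improve on time sharing for every problem of min-rank $N-1$.
We first compute the locality-rate trade-off of time-shared scalar linear codes.
We then prove that, at any given locality, no code saves more than $1.9$ times as many transmissions relative to uncoded broadcast. This factor decreases to $1+2\cos(3\pi/7)\approx 1.445$ as the shortest cycle grows, and explicit vector linear codes show that it cannot be replaced by any constant below $\sqrt{2}\approx 1.414$.
If all cycles have the same length, time sharing is exactly optimal. Even then, attaining the optimal locality can require a message length exponential in $N$.
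\end{abstract}

\section{Introduction} \label{sec:introduction}

In index coding~\cite{BiK,BBJK}, a transmitter serves $N$ receivers over a broadcast channel and exploits the messages they already hold in order to shorten the transmission. The price is that a receiver may have to listen to many coded symbols to obtain one message symbol. A \emph{locally decodable} index code limits this number, which is called the \emph{locality} $r$. The design problem is to find the smallest broadcast rate $\beta$ for each value of $r$.

Haviv and Langberg~\cite{HaL} studied local decodability for random side information graphs. Natarajan, Krishnan and Lalitha~\cite{NKL} formulated the locality-rate trade-off. Allowing non-linear codes, they determined it at $r=1$ for every graph, and at all $r$ for the directed $3$-cycle. Karmoose et al.~\cite{KSCF} studied the same constraint as a means of providing privacy.

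The work closest to ours is by Natarajan, Dau, Krishnan and Lalitha~\cite{NDKL}, with an extended version in~\cite{NKLD}. It concerns problems of min-rank $N-1$. When the shortest cycle has length $N_c\geq 3$, they show that the best scalar linear codes of rate $N-1$ have locality $2$ and average locality $(N+N_c-2)/N$. For the directed $N$-cycle they show that time sharing of scalar codes is optimal among vector linear codes, and that message length at most $N$ suffices for the best locality at rate $N-1$. These results leave open what vector codes can do on the other graphs of min-rank $N-1$, and what non-linear codes can do even on the $4$-cycle.

In this paper we prove a converse for all zero-error codes on all graphs of min-rank $N-1$. The case $N_c=2$ is trivial, so let $N_c\geq3$. For a vertex $u$, let $\lambda_u$ be the least number of vertices in a cycle together with a path from that cycle to $u$, and let $H_G=\sum_u 1/(\lambda_u-2)$. We show that the best saving $N-\beta$ of time-shared scalar linear codes at locality $r$ is $\min\{1,(r-1)H_G\}$ (Section~\ref{sec:scalar}). Our main result is that every code satisfies
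\begin{equation} \label{eq:intro}
N-\beta \leq \Big(\rho+\frac{\rho-1}{N_c-2}\Big)(r-1)H_G,
\end{equation}
where $\rho=1+2\cos(3\pi/7)=1.4450\ldots$. We also construct problems with arbitrarily large $N_c$ on which vector linear codes gain a factor arbitrarily close to $\sqrt2$ over time sharing (Section~\ref{sec:main}). As $N_c\to\infty$, the largest possible gain thus lies between $1.414$ and $1.446$. We do not determine its exact value.

The same method gives exact results for min-rank $N-1$ (Section~\ref{sec:exact}). The average locality found in~\cite{NDKL} is optimal among all codes. Time sharing is optimal among all codes whenever all cycles have the same length, which settles the non-linear trade-off of every directed cycle. On the other hand, the linear bound on message length does not extend from cycles to the whole family: on a triangle with a path attached, the optimal locality at rate $N-1$ needs exponentially long messages.

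Our codes adapt known techniques from index coding and network coding. The converse rests on a way of measuring what an arbitrary code saves on a subset of the receivers (Section~\ref{sec:structure}). This allows the query counting argument of~\cite{NDKL} to be used without linearity, and on many subsets at once.

\noindent
\emph{Notation:} We write $[N]=\{1,\dots,N\}$ and $t^+=\max\{t,0\}$. Bold letters are column vectors and matrices, $\pmb{e}_i$ is a standard basis vector, and $\supp(\cdot)$ is the support. For weights $w_i$ we write $w(S)=\sum_{i\in S}w_i$. Paths and cycles are directed, and $d(i,j)$ is the distance from $i$ to $j$. Logarithms are to the base $q$, and $1/\infty=0$.

\section{System Model \& Preliminaries} \label{sec:model}

There are $N$ messages $\pmb{x}_1,\dots,\pmb{x}_N\in\Fb_q^M$, with concatenation $\pmb{x}$. Receiver $\rx_i$ wants $\pmb{x}_i$ and knows $\pmb{x}_{K_i}=(\pmb{x}_j,j\in K_i)$, where $i\notin K_i$. The side information graph $G$ on $[N]$ has an edge $(i,j)$ whenever $j\in K_i$. The length of its shortest cycle is $N_c$.

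A \emph{code} consists of an encoder $\pmb{x}\mapsto\pmb{c}\in\Fb_q^\ell$, fixed query sets $R_i\subseteq[\ell]$, and decoders $D_i$ such that $D_i(\pmb{c}_{R_i},\pmb{x}_{K_i})=\pmb{x}_i$ for all $i$ and $\pmb{x}$. The encoder and decoders are arbitrary functions. The rate is $\beta=\ell/M$, and we call $N-\beta$ the \emph{saving}. The locality of $\rx_i$ is $r_i=|R_i|/M$, and decodability forces $r_i\geq1$. The locality of the code is $r=\max_i r_i$, and its average locality is $\ravg=\sum_i r_i/N$.

Let $\beta^*_G(r)$ be the infimum of the rates of all codes with locality at most $r$, over all $M$. A code is \emph{scalar linear} if $M=1$ and the encoder is linear. The least length of such a code is the min-rank $\minrank(G)$~\cite{BBJK}. \emph{Time sharing} applies different codes to different components of the messages, which averages the rates and averages each $r_i$. Let $\bts(r)$ be the infimum of the rates of time-shared scalar linear codes with locality at most $r$.

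We use two known facts. First, if $G$ has an acyclic induced subgraph on $n$ vertices, then every code has $\beta\geq n$~\cite{BBJK}, \cite[Lemma~1]{Ong}. Second, if the least number of vertices meeting all cycles of an $n$-vertex graph is $\tau\leq2$, then the graph has a scalar linear code of length $n-\tau$ over the integers modulo any prime~\cite[Theorem~1]{Ong}, and hence over $\Fb_q$.

\begin{lemma} \label{lem:fvs}
$\minrank(G)=N-1$ if and only if $G$ has a cycle and some vertex $v$ lies on every cycle. In this case every code has $\beta\geq N-1$.
\end{lemma}
\begin{proof}
The two facts give $\minrank(G)=N-\tau$ and $\beta\geq N-\tau$ when $\tau\leq1$. Suppose $\tau\geq2$. Deleting a vertex lowers $\tau$ by at most one, so some induced subgraph has $\tau=2$. Coding on this subgraph and sending the other messages uncoded gives $\minrank(G)\leq N-2$.
\end{proof}

If $\minrank(G)=N-1$ and $N_c=2$, a scalar code attains $\beta=N-1$ with $r=1$~\cite{NDKL}, and nothing can be improved.

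Call a non-empty set $S\subseteq[N]$ \emph{covered} if every vertex of $S$ has an in-neighbor in $S$, i.e., every message in $S$ is known to a receiver in $S$. Let $\lambda_u$ be the least size of a covered set containing $u$, with $\lambda_u=\infty$ if there is none. This agrees with the description in Section~\ref{sec:introduction}, by the following properties.
\begin{enumerate}
\item[(P1)] A covered set containing $u$ contains a cycle and a path, possibly of length zero, that ends at $u$ and meets the cycle only in its first vertex. To see this, follow in-neighbors from $u$ until a vertex repeats. In particular $\lambda_u\geq N_c$.
\item[(P2)] The vertex set of a closed walk is covered, and a covered set stays covered when an out-neighbor of one of its members is added. In particular $\lambda_j\leq\lambda_i+1$ for every edge $(i,j)$.
\item[(P3)] If $v$ lies on every cycle, then $\lambda_v=N_c$, and every covered set containing $u$ contains a path from $v$ to $u$.
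\end{enumerate}
When $N_c\geq3$ we define
\begin{equation*}
H_G=\sum_{u\in[N]}\frac{1}{\lambda_u-2}.
\end{equation*}

The next code is a variant of the usual codes for cycles and interlinked cycles~\cite{NTZ,TOJ}.

\begin{example}[\emph{One receiver makes all the extra queries}] \label{ex:scalar}
Let $M=1$, and let $S$ be a covered set of size $\lambda_u$ that contains $u$. Choose an in-neighbor $\pi(j)\in S$ for each $j\in S$, and put
\begin{equation*}
y_i=x_i-\sum_{j\in S:\,\pi(j)=i}x_j,\qquad i\in S.
\end{equation*}
$\rx_i$ can decode from $y_i$, and $\sum_{i\in S}y_i=0$. Transmit $y_i$ for $i\in S\setminus\{u\}$, and $x_i$ for $i\notin S$. Then $\rx_u$ obtains $y_u$ from the other $y_i$. The rate is $N-1$, with $r_u=\lambda_u-1$ and $r_i=1$ for all $i\neq u$.
\end{example}

\section{Structure of Arbitrary Locally Decodable Index Codes} \label{sec:structure}

In this section $G$ is any graph with a cycle, and we fix any code for $G$. We first define the saving of a set of receivers. We then use it to turn packings of vertex sets into lower bounds on locality.

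\subsection{The saving of a set of receivers}

For $S\subseteq[N]$, consider all words, whether codewords or not, that make the receivers in $S$ decode correctly:
\begin{equation*}
V_S(\pmb{x})=\{\pmb{c}\in\Fb_q^\ell \mid D_i(\pmb{c}_{R_i},\pmb{x}_{K_i})=\pmb{x}_i \text{ for all } i\in S\}.
\end{equation*}
This set contains the codeword of $\pmb{x}$, so it is non-empty. With $\pmb{x}$ uniformly distributed, define
\begin{equation*}
\sigma(S)=|S|-\frac{\ell-\Eb\log|V_S(\pmb{x})|}{M}.
\end{equation*}
One may think of $\ell-\Eb\log|V_S(\pmb{x})|$ as the number of symbols that the receivers in $S$ constrain. Note that
\begin{equation} \label{eq:sigma_ends}
\sigma(\emptyset)=0 \quad\text{and}\quad \sigma([N])\geq N-\beta.
\end{equation}

\begin{lemma} \label{lem:core}
Every $S\subseteq[N]$ has a subset $S'$, empty or covered, with $\sigma(S)\leq\sigma(S')$.
\end{lemma}
\begin{proof}
Suppose $u\in S$ has no in-neighbor in $S$, and fix all messages except $\pmb{x}_u$. The set $V_{S\setminus\{u\}}(\pmb{x})$ does not depend on $\pmb{x}_u$. The output of $D_u$ partitions it into the $q^M$ sets $V_S(\pmb{x})$, one for each value of $\pmb{x}_u$. By concavity, the average of $\log|V_S(\pmb{x})|$ over $\pmb{x}_u$ is at most $\log|V_{S\setminus\{u\}}(\pmb{x})|-M$. Averaging over the other messages gives $\sigma(S)\leq\sigma(S\setminus\{u\})$. Delete such vertices until none is left.
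\end{proof}

The next lemma extends the count of singly and multiply queried symbols in~\cite[Lemma~1]{NDKL}.

\begin{lemma} \label{lem:weights}
For every $S\subseteq[N]$ there are real numbers $w_i$, $i\in S$, such that
\begin{align}
w(W)&\geq\sigma(S)-\sigma(S\setminus W) \quad\text{for all } W\subseteq S, \label{eq:w_lower}\\
w(S)&\leq 2\sigma(S)+\sum_{i\in S}(r_i-1). \label{eq:w_upper}
\end{align}
\end{lemma}
\begin{proof}
For $i\in S$, let $\Pc_i$ be the set of positions queried by $\rx_i$ and by no other receiver in $S$. Let $\Mc$ be the set of positions queried by at least two receivers in $S$. For $\pmb{c}\in V_S(\pmb{x})$, let $n_i(\pmb{x},\pmb{c})\geq1$ be the number of ways to fill the positions $\Pc_i$, keeping the rest of $\pmb{c}$, so that $\rx_i$ outputs $\pmb{x}_i$. This number depends only on $\pmb{x}$ and $\pmb{c}_{\Mc}$.

Choose $\pmb{x}$ uniformly, and then $\pmb{c}$ uniformly from $V_S(\pmb{x})$. Put
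\begin{equation*}
p_i=|\Pc_i|-\Eb\log n_i(\pmb{x},\pmb{c}),\qquad w_i=1-p_i/M.
\end{equation*}

To prove~\eqref{eq:w_lower}, group the words of $V_S(\pmb{x})$ by their entries outside $\bigcup_{i\in W}\Pc_i$. The group of $\pmb{c}$ has exactly $\prod_{i\in W}n_i(\pmb{x},\pmb{c})$ members. Every word that agrees with $\pmb{c}$ outside $\bigcup_{i\in W}\Pc_i$ belongs to $V_{S\setminus W}(\pmb{x})$, and different groups give different words. Hence
\begin{equation*}
|V_{S\setminus W}(\pmb{x})|\geq\sum_{\pmb{c}\in V_S(\pmb{x})}\ \prod_{i\in W}\frac{q^{|\Pc_i|}}{n_i(\pmb{x},\pmb{c})}.
\end{equation*}
Dividing by $|V_S(\pmb{x})|$ and applying Jensen's inequality, we get
\begin{equation*}
\Eb\log|V_{S\setminus W}(\pmb{x})|-\Eb\log|V_S(\pmb{x})|\geq\sum_{i\in W}p_i,
\end{equation*}
which is~\eqref{eq:w_lower}.

To prove~\eqref{eq:w_upper}, start from any $\pmb{c}\in V_S(\pmb{x})$. We remain in $V_S(\pmb{x})$ if we refill each $\Pc_i$ in one of its $n_i(\pmb{x},\pmb{c})$ ways and change arbitrarily the positions that no receiver in $S$ queries. Thus
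\begin{equation*}
\log|V_S(\pmb{x})|\geq\ell-|\Mc|-\sum_{i\in S}\big(|\Pc_i|-\log n_i(\pmb{x},\pmb{c})\big).
\end{equation*}
Taking expectations gives $\sigma(S)\geq w(S)-|\Mc|/M$. Each position in $\Mc$ is queried at least twice, and $p_i\leq|\Pc_i|$. Therefore
\begin{equation*}
\frac{2|\Mc|}{M}\leq\sum_{i\in S}\frac{|R_i|-p_i}{M}=w(S)+\sum_{i\in S}(r_i-1).
\end{equation*}
The last two inequalities imply~\eqref{eq:w_upper}.
\end{proof}

\subsection{A converse from packings of blocking sets}

For $N_c\leq j\leq N$, say that $W\subseteq[N]$ \emph{blocks level $j$} if $W$ meets every covered set that contains a vertex $u$ with $\lambda_u\geq j$. By (P1), a set that meets every cycle blocks level $N_c$.

A \emph{packing} assigns non-negative weights to pairs $(W,j)$, where $W$ blocks level $j$, so that for each vertex $i$ the pairs with $i\in W$ have total weight at most $1$. Its \emph{profile} $\varphi(t)$ is the total weight of the pairs with $j\leq t$.

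\begin{theorem} \label{thm:packing}
If $G$ has a packing with profile $\varphi$ and $\varphi(N_c)>2$, then every code for $G$ satisfies
\begin{equation*}
N-\beta\leq\sum_{i:\,\lambda_i<\infty}\frac{r_i-1}{\varphi(\lambda_i)-2}.
\end{equation*}
\end{theorem}
\begin{proof}
Let $L_t=\{i\mid\lambda_i\leq t\}$, and put
\begin{equation*}
k_t=\max_{S\subseteq L_t}\sigma(S),\qquad \Delta_t=k_t-k_{t-1}\geq0.
\end{equation*}
Since $L_{N_c-1}$ is empty, $k_{N_c-1}=0$. Every covered set lies in $L_N$, so Lemma~\ref{lem:core} and~\eqref{eq:sigma_ends} give $k_N\geq N-\beta$.

Fix $t$ with $N_c\leq t\leq N$. Choose $S\subseteq L_t$ with $\sigma(S)=k_t$, take the weights of Lemma~\ref{lem:weights}, and set $w_i=0$ for $i\notin S$. All weights are non-negative, by~\eqref{eq:w_lower} with $W=\{i\}$ and the maximality of $\sigma(S)$.

Suppose $W$ blocks level $j\leq t$. Every covered subset of $S\setminus W$ lies in $L_{j-1}$, so $\sigma(S\setminus W)\leq k_{j-1}$ by Lemma~\ref{lem:core}. Applying~\eqref{eq:w_lower} to $W\cap S$ gives
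\begin{equation*}
w(W)\geq k_t-k_{j-1}=\Delta_j+\cdots+\Delta_t.
\end{equation*}
Summing these inequalities with the weights of the packing yields $w(S)\geq\sum_{s=N_c}^t\varphi(s)\Delta_s$. Together with~\eqref{eq:w_upper} and $r_i\geq1$, this gives
\begin{equation} \label{eq:level}
\sum_{i\in L_t}(r_i-1)\geq\sum_{s=N_c}^{t}(\varphi(s)-2)\Delta_s.
\end{equation}

Let $b_t=1/(\varphi(t)-2)$ for $N_c\leq t\leq N$, and $b_{N+1}=0$. This sequence is non-increasing. Multiply~\eqref{eq:level} by $b_t-b_{t+1}$ and sum over $t$. The left side becomes $\sum_{i\in L_N}b_{\lambda_i}(r_i-1)$, and the right side becomes $\sum_s\Delta_s=k_N\geq N-\beta$.
\end{proof}

\section{Time Sharing of Scalar Linear Codes} \label{sec:scalar}

From now on $\minrank(G)=N-1$, $N_c\geq3$, and $v$ is a vertex that lies on every cycle. We first find the trade-off against which other codes will be compared.

\begin{theorem} \label{thm:scalar}
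If $\minrank(G)=N-1$ and $N_c\geq3$, then
\begin{equation*}
\bts(r)=\max\{N-1,\ N-(r-1)H_G\},\qquad r\geq1.
\end{equation*}
In particular, time sharing attains rate $N-1$ with locality $1+1/H_G$.
\end{theorem}
\begin{proof}
\emph{Converse:} By Lemma~\ref{lem:fvs}, it suffices to prove
\begin{equation} \label{eq:scalar}
N-\beta\leq\sum_{i\in[N]}\frac{r_i-1}{\lambda_i-2}.
\end{equation}
This inequality is preserved by time sharing and is trivial for $\beta\geq N$. So consider a scalar linear code $\pmb{c}^\tr=\pmb{x}^\tr\pmb{L}$ of length $N-1$. By~\cite[Theorem~1]{NDKL}, there are $\pmb{d}_i\in\Fb_q^{N-1}$ with $\supp(\pmb{d}_i)\subseteq R_i$ and $\supp(\pmb{L}\pmb{d}_i-\pmb{e}_i)\subseteq K_i$.

Let $S$ index a minimal linearly dependent family of these $N$ vectors, so that $\sum_{i\in S}\alpha_i\pmb{d}_i=\pmb{0}$ with all $\alpha_i\neq0$. Multiplying by $\pmb{L}$ and reading coordinate $j\in S$ shows that $j\in K_i$ for some $i\in S$. Thus $S$ is covered, and $\lambda_i\leq|S|$ for $i\in S$.

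We now count as in~\cite[Lemma~2]{NDKL}. The vectors $\pmb{d}_i$, $i\in S$, have rank $|S|-1$, so their supports contain at least $|S|-1$ positions in all. By the dependence, each such position lies in at least two supports. Hence $\sum_{i\in S}(r_i-1)\geq|S|-2$, and the right side of~\eqref{eq:scalar} is at least $1$.

\emph{Achievability:} Take a rational $s$ with $0\leq s\leq\min\{1,(r-1)H_G\}$. For each $u$ with $\lambda_u<\infty$, use Example~\ref{ex:scalar} for a fraction $s/((\lambda_u-2)H_G)$ of the time. Send the messages uncoded for the remaining fraction $1-s$. The rate is $N-s$ and the locality is $1+s/H_G\leq r$.
\end{proof}

\section{Arbitrary Codes when Min-Rank is $N-1$} \label{sec:main}

Let $\theta=2\cos(3\pi/7)=0.4450\ldots$, the root of $\theta^3-\theta^2-2\theta+1$ in $(0,1)$, and let $\rho=1+\theta$. The cubic equation says that
\begin{equation} \label{eq:theta}
\theta(2-\theta)=1/\rho.
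\end{equation}
We now state the main result, followed by a result showing that its constant is close to the best possible.

\begin{theorem} \label{thm:main}
Let $\minrank(G)=N-1$ and $N_c\geq3$. Every code for $G$, linear or not and of any message length, satisfies
\begin{equation} \label{eq:main}
N-\beta\leq\sum_{i\in[N]}\frac{r_i-1}{\max\{N_c-1,\ (\lambda_i-1)/\rho\}-1}.
\end{equation}
Consequently, with $\gamma=\rho+\frac{\rho-1}{N_c-2}<1.9$, for all $r\geq1$,
\begin{equation} \label{eq:sandwich}
N-\bts(r)\ \leq\ N-\beta^*_G(r)\ \leq\ \gamma\,\big(N-\bts(r)\big).
\end{equation}
\end{theorem}

\begin{theorem} \label{thm:gain}
For every $\delta>0$ there are graphs $G$ of min-rank $N-1$, with $N_c$ arbitrarily large, and localities $r>1$ such that, over every finite field, a vector linear code of locality $r$ has saving $1$ while $N-\bts(r)\leq1/\sqrt2+\delta$.
\end{theorem}

Sections~\ref{sec:converse} and~\ref{sec:achievability} prove Theorems~\ref{thm:main} and~\ref{thm:gain}, respectively.

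\subsection{Converse} \label{sec:converse}

We construct a packing for Theorem~\ref{thm:packing}. It has two kinds of sets: those that meet every cycle, and those that separate $v$ from the vertices with large $\lambda_u$. As is usual in flow-cut arguments, both are obtained by thresholding functions of distances. The difficulty is that the two kinds compete for the same vertices.

Let $U$ be the set of vertices other than $v$ that are reachable from $v$. For $i\in U$ define
\begin{equation*}
X_i=d(v,i),\quad Y_i=(N_c-d(i,v))^+,\quad Z_i=\lambda_i-N_c,
\end{equation*}
and set $X_v=Y_v=Z_v=0$.

\begin{lemma} \label{lem:labels}
Along any edge from $U\cup\{v\}$ into $U$, each of $X$, $Y$, $Z$ increases by at most $1$. Moreover, $Y_i+Z_i\leq X_i$ for all $i\in U$.
\end{lemma}
\begin{proof}
Let the edge be $(i,j)$. The first claim is clear for $X$, and follows from (P2) and (P3) for $Z$. For $Y$, use $d(i,v)\leq1+d(j,v)$ if $i\neq v$, and $N_c\leq1+d(j,v)$ if $i=v$.

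By (P2), a shortest cycle together with a shortest path from $v$ to $i$ is covered, so $\lambda_i\leq N_c+X_i$. A shortest closed walk through $v$ and $i$, if there is one, gives $\lambda_i\leq X_i+d(i,v)$. These two bounds say that $Z_i\leq X_i-Y_i$.
\end{proof}

Put $A=N_c-1$ and $m=\theta A$. For real $\xi,\eta,\zeta$ define
\begin{align*}
f(\xi,\eta)&=\min\big\{\xi,\ A,\ m+f_0(\xi,\eta)\big\}, \text{ where}\\
f_0(\xi,\eta)&=\max\big\{(1-\theta)\eta,\ (1-\theta)^2(\xi-m)\big\},\\
g(\xi,\zeta)&=\theta\max\big\{0,\ (1-\theta)\zeta+\theta\xi-m,\\
&\hspace{3.6cm}(2-\theta)(\zeta-m)\big\}.
\end{align*}
Both $f$ and $g$ are non-decreasing in each argument, with $f(0,0)=g(0,0)=0$ and $f(A,A)=A$. To each $i\in U$ we attach the intervals
\begin{align*}
I_i&=\big(f(X_i-1,Y_i-1),\ f(X_i,Y_i)\big],\\
J_i&=\big(g(X_i-1,Z_i-1),\ g(X_i,Z_i)\big].
\end{align*}
The functions are chosen so that the constraint $Y_i+Z_i\leq X_i$ prevents both intervals from being long.

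\begin{lemma} \label{lem:slopes}
For every $i\in U$, the lengths of $I_i$ and $J_i$ add up to at most $1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:slopes}.
\end{proof}

\begin{lemma} \label{lem:profile}
$G$ has a packing whose profile satisfies
\begin{equation*}
\varphi(t)\geq1+\max\{N_c-1,\ (t-1)/\rho\},\qquad N_c\leq t\leq N.
\end{equation*}
\end{lemma}
\begin{proof}
For $s>0$ let $W_s=\{i\in U\mid s\in I_i\}$ and $W'_s=\{i\in U\mid s\in J_i\}$.

Consider a path from $v$ to a vertex $u\in U$, and let $0<s\leq f(X_u,Y_u)$. Let $i$ be the first vertex on the path with $f(X_i,Y_i)\geq s$. Then $i\neq v$. If $i'$ is its predecessor, Lemma~\ref{lem:labels} gives
\begin{equation*}
f(X_i-1,Y_i-1)\leq f(X_{i'},Y_{i'})<s.
\end{equation*}
So the path meets $W_s$. In the same way, it meets $W'_s$ whenever $0<s\leq g(X_u,Z_u)$.

On any cycle, the vertex $u$ that precedes $v$ has $Y_u=A$ and $X_u\geq A$. Hence $W_s$ meets every cycle, and blocks level $N_c$, for all $s\in(0,A]$.

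Let $g_t=g(t-N_c,t-N_c)$, so that $g_{N_c}=0$. A vertex $u$ with $N_c<t\leq\lambda_u<\infty$ lies in $U$ and has $X_u\geq Z_u\geq t-N_c$. By (P3), $W'_s$ therefore blocks level $t$ for all $s\in(0,g_t]$.

The packing consists of
\begin{itemize}
\item the pair $(\{v\},N_c)$, with weight $1$;
\item the pairs $(W_s,N_c)$ for $s\in(0,A]$;
\item the pairs $(W'_s,t)$ for $N_c<t\leq N$ and $s\in(g_{t-1},g_t]$.
\end{itemize}
In the last two families, each pair is weighted by the measure of the set of values $s$ that produce it. The vertex $v$ carries weight $1$, and by Lemma~\ref{lem:slopes} every other vertex carries weight at most $1$.

The profile is $\varphi(t)=1+A+g_t$. We have $g_t\geq0$, and by~\eqref{eq:theta},
\begin{equation*}
g_t\geq\frac{t-N_c-m}{\rho}=\frac{t-1-\rho A}{\rho}=\frac{t-1}{\rho}-A. \qedhere
\end{equation*}
\end{proof}

Theorem~\ref{thm:packing} and Lemma~\ref{lem:profile} give~\eqref{eq:main}. If $\lambda_i<\infty$, let $\psi$ be the denominator of the $i$th term of~\eqref{eq:main}. Then $\psi\geq N_c-2$ and
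\begin{equation*}
\lambda_i-2\leq\rho\psi+(\rho-1)\leq\gamma\psi.
\end{equation*}
Hence $N-\beta\leq\gamma(r-1)H_G$, which is~\eqref{eq:intro}. Since also $N-\beta\leq1$, Theorem~\ref{thm:scalar} gives~\eqref{eq:sandwich}. Finally, $\gamma\leq2\rho-1<1.9$. This proves Theorem~\ref{thm:main}.

\subsection{Achievability} \label{sec:achievability}

The code of Example~\ref{ex:scalar} can be viewed as a tree that carries one symbol from $v$ to two destinations: back to $v$, and to $u$. We replace the tree by a multicast network code that generalizes the butterfly network of~\cite{ACLY}. The comparison between the cost of such a code and that of the cheapest tree goes back to Agarwal and Charikar~\cite{AgC}.

\subsubsection{The graph}

Fix integers $a\geq2$ and $n\geq1$, and let $h=\lceil\sqrt2\,a\rceil$, so that $a<h\leq2a$. Take vertices $v$ and $u$, and a triangular grid of vertices $(i,j)$ with $i,j\geq0$ and $i+j\leq h-1$. The grid has edges from $(i,j)$ to $(i-1,j)$ and to $(i,j-1)$, whenever these vertices exist. For each $0\leq i\leq h-1$ add three paths with new interior vertices:
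\begin{itemize}
\item from $v$ to $(i,h-1-i)$, with $2a-h$ interior vertices;
\item from $(i,0)$ to $v$, with $(i-a)^+$ interior vertices;
\item from $(0,i)$ to $u$, with $(i-a)^+$ interior vertices.
\end{itemize}
Finally, replace $u$ by $n$ copies with the same in-neighbors, called \emph{sinks}. Let $T$ be the set of vertices other than $v$ and the sinks. Then
\begin{align*}
|T|&=\frac{h(h+1)}{2}+h(2a-h)+(h-a)(h-a-1)\\
&=\frac{h(h-1)}{2}+a(a+1).
\end{align*}
Since $h-1\leq\sqrt2\,a\leq h$, it follows that
\begin{equation} \label{eq:T}
|T|/h\leq(2a+1)/\sqrt2.
\end{equation}

Every cycle passes through $v$, so the min-rank is $N-1$. Every path from $v$ to $(i,j)$ has length $2a-i-j$. As $2a-i+(i-a)^+\geq a$, every cycle and every path from $v$ to a sink has length at least $a+1$. In particular $N_c\geq a+1$.

We claim that $\lambda_u\geq2a+2$ for every sink $u$. Consider a cycle and a path to $u$ as in (P1). Their number of vertices is the sum of their lengths. The path leaves the cycle either at $v$ or at a grid vertex $(i,j)$. In the first case both lengths are at least $a+1$. In the second case the cycle has length at least $(2a-i-j)+(j+1)$, and the path, which avoids $v$, has length at least $i+1$. This proves the claim, and hence
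\begin{equation} \label{eq:H_example}
H_G\leq\frac{n}{2a}+|T|+1.
\end{equation}

\subsubsection{The code}

Let $M=h$, and index the standard basis of $\Fb_q^h$ as $\pmb{e}_0,\dots,\pmb{e}_{h-1}$. We assign a vector $\pmb{z}_p\in\Fb_q^h$ to each $p\in T$. The vertex that follows $v$ on the path to $(i,h-1-i)$ gets $\pmb{e}_i$. Note that $v$ is its only in-neighbor. Every other vertex of $T$ gets the sum of the vectors of its in-neighbors, all of which lie in $T$.

By downward induction on $i+j$, the vector $\pmb{z}_{(i,j)}$ is supported on $\{i,\dots,h-1-j\}$ and has entry $1$ at both ends of this range. So the vectors $\pmb{z}_{(i,0)}$ form a basis of $\Fb_q^h$, and so do the vectors $\pmb{z}_{(0,j)}$. These are the vectors of the in-neighbors of $v$ and of the in-neighbors of a sink, respectively.

Fix a sink $u$, and expand two of the messages in these bases:
\begin{equation*}
\pmb{x}_v=\sum_{p:\,v\in K_p}\alpha_p\pmb{z}_p,\qquad
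\pmb{x}_u=\sum_{p:\,u\in K_p}\alpha'_p\pmb{z}_p.
\end{equation*}
Set the remaining $\alpha_p$ and $\alpha'_p$ to zero. With $x_{p,1}$ denoting the first symbol of $\pmb{x}_p$, transmit
\begin{align*}
y_p&=x_{p,1}-\sum_{p'\in K_p\cap T}x_{p',1}-\alpha_p-\alpha'_p,\qquad p\in T,\\
\pmb{y}_v&=\pmb{x}_v-\sum_{p\in K_v}x_{p,1}\pmb{z}_p.
\end{align*}
Also transmit, uncoded, the other $h-1$ symbols of each $\pmb{x}_p$, $p\in T$, and the messages of all sinks other than $u$. The rate is $N-1$.

Each $\rx_p$, $p\in T$, recovers $x_{p,1}$ from $y_p$ and its side information, and $\rx_v$ recovers $\pmb{x}_v$ from $\pmb{y}_v$. So every receiver other than $\rx_u$ has locality $1$. In the sum $\sum_{p\in T}y_p\pmb{z}_p$, the coefficient of $x_{p,1}$ is $\pmb{z}_p$ if $p\in K_v$, and is $\pmb{0}$ for all other $p\in T$. Therefore
\begin{equation*}
\pmb{y}_v+\sum_{p\in T}y_p\pmb{z}_p=-\pmb{x}_u,
\end{equation*}
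and $\rx_u$ decodes with $r_u=1+|T|/h$.

Time sharing equally over the $n$ choices of $u$ gives a linear code with saving $1$ and locality $r=1+|T|/(hn)$. At this locality, Theorem~\ref{thm:scalar}, \eqref{eq:T} and~\eqref{eq:H_example} give
\begin{equation*}
N-\bts(r)\leq\frac{2a+1}{\sqrt2}\left(\frac1{2a}+\frac{|T|+1}{n}\right).
\end{equation*}
Choosing $a$ large and then $n$ large proves Theorem~\ref{thm:gain}.

\section{Exact Trade-offs Among All Codes} \label{sec:exact}

\subsection{Average locality}

For average locality, vector and non-linear codes gain nothing over time sharing.

\begin{corollary} \label{cor:avg}
If $\minrank(G)=N-1$ and $N_c\geq3$, every code for $G$ satisfies
\begin{equation*}
\ravg\geq1+\frac{(N_c-2)(N-\beta)}{N},
\end{equation*}
and equality is attainable for every rational $\beta\in[N-1,N]$.
\end{corollary}
\begin{proof}
Every denominator in~\eqref{eq:main} is at least $N_c-2$. For equality, time share between uncoded transmission and Example~\ref{ex:scalar} with $u=v$.
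\end{proof}

At $\beta=N-1$ this is the value $(N+N_c-2)/N$, which~\cite[Theorem~3]{NDKL} proves optimal among scalar linear codes.

\subsection{Graphs whose cycles have equal length}

\begin{theorem} \label{thm:equal}
If $\minrank(G)=N-1$ and all cycles of $G$ have the same length $N_c\geq3$, then
\begin{equation*}
\beta^*_G(r)=\max\{N-1,\ N-(r-1)H_G\},\qquad r\geq1.
\end{equation*}
\end{theorem}
\begin{proof}
\emph{Converse:} Consider the pairwise disjoint sets
\begin{align*}
&\{i\mid\lambda_i=N_c,\ d(v,i)=s\},&&0\leq s\leq N_c-1,\\
&\{i\mid\lambda_i=j\},&&N_c<j\leq N.
\end{align*}
Every vertex on a cycle has $\lambda_i=N_c$. Going around a cycle from $v$, the distance from $v$ starts at $0$, grows by at most one per step, and reaches at least $N_c-1$. So each set of the first kind meets every cycle.

Along a path from $v$, the value $\lambda_i$ starts at $N_c$ and grows by at most one per step. By (P3), the set $\{i\mid\lambda_i=j\}$ thus blocks level $j$. Giving all these sets weight $1$ yields a packing with $\varphi(t)=t$. Now apply Theorem~\ref{thm:packing} and Lemma~\ref{lem:fvs}.

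\emph{Achievability:} This follows from Theorem~\ref{thm:scalar}.
\end{proof}

\begin{remark}
For the directed $N$-cycle, $N\geq3$, we have $H_G=N/(N-2)$, and Theorem~\ref{thm:equal} gives
\begin{equation*}
\beta^*_G(r)=\max\Big\{N-1,\ \frac{N(N-1-r)}{N-2}\Big\}.
\end{equation*}
This formula was proved for linear codes in~\cite{NDKL}, and for all codes when $N=3$ in~\cite{NKL,NKLD}.
\end{remark}

We can also say exactly how far longer messages reduce the scalar locality $r=2$ in the worst case, provided every message is known to some receiver. For $3\leq N_c\leq N$, let $Q_{N,N_c}$ be a cycle of length $N_c$ with a path through $N-N_c$ further vertices leading out of it. Put
\begin{equation*}
H(N,N_c)=\frac{N_c}{N_c-2}+\sum_{j=N_c-1}^{N-2}\frac1j.
\end{equation*}

\begin{corollary} \label{cor:worst}
Let $\minrank(G)=N-1$ and $N_c\geq3$, and suppose every message is known to at least one receiver. Then rate $N-1$ is achievable with locality at most $1+1/H(N,N_c)$. For $G=Q_{N,N_c}$, no code of rate $N-1$ has smaller locality.
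\end{corollary}
\begin{proof}
The set $[N]$ is covered, so every vertex is reachable from $v$ by (P3). Start with a shortest cycle, and add the other vertices one at a time, each as an out-neighbor of an earlier vertex. By (P2), the $j$th vertex $u$ in this order has $\lambda_u\leq\max\{N_c,j\}$. Hence $H_G\geq H(N,N_c)$, and by (P1) equality holds for $Q_{N,N_c}$. The claims follow from Theorems~\ref{thm:scalar} and~\ref{thm:equal}.
\end{proof}

For fixed $N_c$, this worst-case locality is $1+(1+o(1))/\ln N$.

\subsection{Message length needed for the optimal locality}

On the directed $N$-cycle, message length at most $N$ suffices for the optimal locality at rate $N-1$~\cite{NDKL}. We now combine Corollary~\ref{cor:worst} with the divisibility argument of~\cite[Lemma~4]{NDKL} to show that no polynomial bound holds for the whole family.

\begin{corollary} \label{cor:length}
Every code for $Q_{N,3}$ that has rate $N-1$ and the optimal locality at this rate has message length $M\geq e^{(1/2-o(1))N}$.
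\end{corollary}
\begin{proof}
Write $H(N,3)=3+\sum_{j=2}^{N-2}1/j$ as $B/C$ in lowest terms. The optimal locality is $r=1+C/B$. Since $rM=\max_i|R_i|$ is an integer, $B$ divides $M$, so $M\geq B>C$.

A prime $p$ with $(N-2)/2<p\leq N-2$ divides the denominator of exactly one term of the sum, and hence divides $C$. By the prime number theorem, the product of these primes is $e^{(1/2+o(1))N}$.
\end{proof}

\begin{remark}
Long messages are needed only to reach the locality $1+1/H_G$ exactly. For $0<\delta<1$, let $b=\lceil N/\delta\rceil$, and use Example~\ref{ex:scalar} exactly $\lfloor b/(\lambda_u-2)\rfloor$ times for each $u$. This gives rate $N-1$ with $(1-\delta)bH_G\leq M\leq bN$ and $r\leq1+b/M$. Thus $M=O(N^2/\delta)$ suffices for $r-1\leq1/((1-\delta)H_G)$.
\end{remark}

\appendices

\section{Proof of Lemma~\ref{lem:slopes}} \label{app:slopes}

For $0\leq s\leq1$ put
\begin{equation*}
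(\xi,\eta,\zeta)=(X_i-1+s,\ Y_i-1+s,\ Z_i-1+s).
\end{equation*}
By Lemma~\ref{lem:labels} and $Y_i\geq0$, for $s<1$ we have
\begin{equation} \label{eq:region}
\zeta\leq\xi\quad\text{and}\quad\eta+\zeta<\xi.
\end{equation}
The function $s\mapsto f(\xi,\eta)+g(\xi,\zeta)$ is continuous and piecewise linear, and its total increase is the sum of the lengths of $I_i$ and $J_i$. It suffices to show that its slope is at most $1$.

After removing finitely many points, $(0,1)$ splits into open intervals on each of which every minimum and maximum in $f$, $f_0$ and $g$ is attained by a fixed term. On such an interval, the slope of $f$ is $0$, $(1-\theta)^2$, $1-\theta$ or $1$. The slope of $g$ is $0$, $\theta$ or $\theta(2-\theta)=1-(1-\theta)^2$. So only two cases could give a sum greater than $1$.

\emph{Case 1: $f$ has slope $1$.} Then $f=\xi$, so $\xi-m\leq f_0(\xi,\eta)$ throughout the interval. We show that $g=0$ at each of its points.

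If $\xi\leq m$, then also $\zeta\leq m$ by~\eqref{eq:region}, and $g=0$. If $\xi>m$, then $\xi-m>(1-\theta)^2(\xi-m)$, so we must have $\xi-m\leq(1-\theta)\eta$. By~\eqref{eq:region},
\begin{equation*}
\zeta\leq(1-\theta)\zeta+\theta\xi<\xi-(1-\theta)\eta\leq m,
\end{equation*}
and again $g=0$. Thus $g$ has slope $0$, and the slopes add up to $1$.

\emph{Case 2: $f$ has slope $1-\theta$ and $g$ has slope $\theta(2-\theta)$.} The first term attains the maximum in $f_0$, so
\begin{equation*}
\eta\geq(1-\theta)(\xi-m).
\end{equation*}
The last term attains the maximum in $g$, so
\begin{equation*}
(2-\theta)(\zeta-m)\geq(1-\theta)(\zeta-m)+\theta(\xi-m),
\end{equation*}
that is, $\zeta-m\geq\theta(\xi-m)$. Adding the bounds on $\eta$ and $\zeta-m$ gives $\eta+\zeta\geq\xi$, which contradicts~\eqref{eq:region}. Hence this case does not occur, and the lemma follows.

\end{document}
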